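\documentclass[oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[A Short Proof of the Torsion Criterion for Stability]
{A Short Proof of the Torsion Criterion for Stability of Invertible Linear Time-Invariant Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\tau(t)$ be the torsion of a trajectory of $\dot r(t)=Ar(t)$, where $A$ is a real invertible matrix. Wang, Sun, Cao and Zhang proved that (1) the zero solution is stable if $\tau(t)\not\to0$ as $t\to+\infty$ for a set of initial values of positive Lebesgue measure, and (2) it is asymptotically stable if $\tau(t)\to+\infty$ for such a set. We give a short proof based on the inequality $\kappa_i(t)\|\dot r(t)\|\leqslant\|A\|$, where $\kappa_i$ is the $i$th curvature. It needs no expansion of determinants and no case analysis of Jordan blocks. The same argument proves (1) and (2) with any $\kappa_i$ in place of $\tau$, and it recovers their criterion for matrices similar to a real diagonal matrix.
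\end{abstract}

\keywords{linear systems, stability, torsion, higher curvatures, Krylov subspaces}
\subjclass[2020]{53A04, 93C05, 93D05, 93D20}

\maketitle

\section{Introduction}

Stability in the sense of Lyapunov \cite{Lyapunov} is usually decided, for a linear system $\dot r(t)=Ar(t)$, from the spectrum of $A$. Sufficient conditions can also be read from the shape of the trajectories.

Conditions of this kind were found in dimensions two and three in \cite{Wang1}, and the first curvature in dimension $n$ was studied in \cite{Wang2}. Working with the higher curvatures $\kappa_i(t)$ of Gluck \cite{Gluck}, in particular with the torsion $\tau(t)=\kappa_2(t)$, Wang, Sun, Cao and Zhang \cite{Wang3} then obtained the two theorems below. The second is their principal result. All limits are taken as $t\to+\infty$, and $f(t)\not\to0$ means that the limit of $f$ is nonzero or does not exist. If the first $i$ derivatives of a trajectory are linearly dependent, its $i$th curvature is taken to be zero.

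\begin{thm}[\cite{Wang3}]\label{thm diagonal}
Let $A$ be a real $n\times n$ matrix similar to a real diagonal matrix, and let $i\geqslant1$. Assume that $\kappa_i(t)\not\to0$ for all $r(0)$ in a set of positive Lebesgue measure. Then
\par
$(1)$ the zero solution of $\dot r(t)=Ar(t)$ is stable;
\par
$(2)$ it is asymptotically stable if, in addition, $A$ is invertible.
\end{thm}

\begin{thm}[\cite{Wang3}]\label{thm torsion}
Let $A$ be a real invertible $n\times n$ matrix. The zero solution of $\dot r(t)=Ar(t)$ is
\par
$(1)$ stable, if $\tau(t)\not\to0$ for all $r(0)$ in a set of positive Lebesgue measure;
\par
$(2)$ asymptotically stable, if $\tau(t)\to+\infty$ for all $r(0)$ in a set of positive Lebesgue measure.
\end{thm}

We deduce both from the following stronger statement.

\begin{thm}\label{thm general}
Let $A$ be a real $n\times n$ matrix whose minimal polynomial does not have $0$ as a multiple root. There is a finite union $W$ of proper subspaces of $\R^n$, depending only on $A$, such that the zero solution of $\dot r(t)=Ar(t)$ is
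\par
$(1)$ stable, if $\kappa_i(t)\not\to0$ for some $i\geqslant1$ and some $r(0)\notin W$;
\par
$(2)$ asymptotically stable, if $A$ is invertible and $\limsup\kappa_i(t)=+\infty$ for some $i\geqslant1$ and some $r(0)\notin W$.
\end{thm}

The only earlier proof of Theorem \ref{thm torsion} known to us is the one in \cite{Wang3}. It passes to the real Jordan form by a comparison theorem from \cite{Wang2}, expands the numerator and denominator of $\tau^2$ in minors, and estimates them separately for each configuration of blocks. We bound the quotient directly, by $\kappa_i(t)\|\dot r(t)\|\leqslant\|A\|$. After that, only the speed $\|\dot r(t)\|$ has to be estimated, and one formula does this for all nonzero eigenvalues. No result of \cite{Wang1,Wang2,Wang3} is used.

Both ingredients have classical sources. The estimate of the speed is a standard computation with the matrix exponential. The curvature bound is a geometric form of the fact that the subdiagonal coefficients of the Arnoldi process \cite{Arnoldi} are at most $\|A\|$, and our proof of it uses the familiar minimizing property of that process (see \cite{GT}). For quantum evolutions, the analogous Lanczos coefficients are related to moving frames in \cite{AB,CM}, and \cite{CM} notes their bound by the norm of a time-independent Hamiltonian. Arnoldi coefficients are expressed through three consecutive volumes in \cite{Miura}. Our contribution is the observation that this bound reduces the stability criteria to an estimate of the speed.

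Section \ref{sec prelim} fixes the definitions. Section \ref{sec speed} proves the curvature bound, and Section \ref{sec stability} derives the three theorems. Section \ref{sec examples} contains two examples, and Section \ref{sec conclusion} a summary.

\section{Preliminaries}\label{sec prelim}

We write $\|\cdot\|$ for the Euclidean norm on $\R^n$ or $\mathbb{C}^n$ and for the associated operator norm. Eigenvalues are taken in $\mathbb{C}$. The \emph{index} of an eigenvalue of $A$ is its multiplicity as a root of the minimal polynomial. For a real matrix, this polynomial is the same over $\R$ and over $\mathbb{C}$.

\subsection{Stability of Linear Time-Invariant Systems}

For a real $n\times n$ matrix $A$, the trajectories of
\begin{equation}\label{system}
\dot r(t)=Ar(t)
\end{equation}
are the curves $r(t)=\e^{tA}r(0)$, $t\geqslant0$, with $r(0)\in\R^n$. Their derivatives satisfy
\begin{equation}\label{derivatives}
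r^{(k+1)}(t)=Ar^{(k)}(t),\qquad r^{(k)}(t)=\e^{tA}r^{(k)}(0).
\end{equation}

\begin{defn}
The zero solution of \eqref{system} is \emph{stable} if $\sup_{t\geqslant0}\|r(t)\|\to0$ as $r(0)\to0$. It is \emph{asymptotically stable} if, moreover, $r(t)\to0$ whenever $\|r(0)\|$ is small enough.
\end{defn}

We need only the easy half of the textbook eigenvalue test.

\begin{prop}[{\cite[Chapter 5]{Chen}}]\label{prop test}
If each eigenvalue $\lambda$ of $A$ either has $\re\lambda<0$, or has $\re\lambda=0$ and index $1$, then the zero solution of \eqref{system} is stable. If each eigenvalue has $\re\lambda<0$, then it is asymptotically stable.
\end{prop}

Indeed, on the generalized eigenspace of an eigenvalue $\lambda$ of index $m$, the matrix $\e^{tA}$ acts as $\e^{\lambda t}\sum_{j<m}t^j(A-\lambda I)^j/j!$. So $\e^{tA}$ is bounded for $t\geqslant0$ in the first case and tends to $0$ in the second.

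\subsection{Curvatures of Curves in $\R^n$}

For a smooth curve $r(t)$, put $L_0(t)=\{0\}$ and, for $k\geqslant1$,
\[
L_k(t)=\operatorname{span}\{\dot r(t),\dots,r^{(k)}(t)\},\qquad
h_k(t)=\dist\bigl(r^{(k)}(t),L_{k-1}(t)\bigr).
\]
Thus $h_1=\|\dot r\|$, and $V_k=h_1\cdots h_k$ is the volume of the parallelotope spanned by $\dot r,\dots,r^{(k)}$. Set $V_0=1$. As in \cite{Wang3}, the curvatures are given by Gluck's formula.

\begin{defn}[\cite{Gluck}]
Where $V_i(t)>0$, the \emph{$i$th curvature} of $r$ is
\begin{equation}\label{curvature}
\kappa_i(t)=\frac{V_{i-1}(t)V_{i+1}(t)}{V_1(t)V_i^2(t)}
=\frac{h_{i+1}(t)}{\|\dot r(t)\|\,h_i(t)}.
\end{equation}
The \emph{torsion} is $\tau=\kappa_2=V_3/V_2^2$.
\end{defn}

In $\R^3$ this is the absolute value of the classical torsion. Along a trajectory of \eqref{system}, the function $V_i$ vanishes either nowhere or identically, by \eqref{derivatives} and the invertibility of $\e^{tA}$. In the latter case we put $\kappa_i\equiv0$, which is the convention of \cite{Wang3} for $\tau$.

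\section{Relationship Between Curvatures and Speed}\label{sec speed}

All the geometry of the proof is in the following inequality.

\begin{prop}\label{prop speed}
For every real $n\times n$ matrix $A$, every trajectory of \eqref{system}, and all $i\geqslant1$ and $t\geqslant0$,
\[
\kappa_i(t)\,\|\dot r(t)\|\leqslant\|A\|.
\]
\end{prop}

\begin{proof}
Fix $t$. We may assume $V_i>0$, since otherwise $\kappa_i=0$. Let $y$ be the point of $L_{i-1}$ nearest to $r^{(i)}$. By \eqref{derivatives}, $Ar^{(i)}=r^{(i+1)}$ and $Ay\in L_i$. Hence
\[
h_{i+1}\leqslant\|r^{(i+1)}-Ay\|=\|A(r^{(i)}-y)\|\leqslant\|A\|\,h_i,
\]
and \eqref{curvature} gives the claim.
\end{proof}

\section{Relationship Between Curvatures and Stability}\label{sec stability}

Each nonzero eigenvalue gives a lower bound for the speed of almost every trajectory, and therefore an upper bound for its curvatures.

\begin{prop}\label{prop decay}
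Let $\lambda\neq0$ be an eigenvalue of index $m$ of a real $n\times n$ matrix $A$. There is a proper subspace $W_\lambda$ of $\R^n$ such that, for each $r(0)\notin W_\lambda$ and each $i\geqslant1$,
\begin{equation}\label{decay}
\kappa_i(t)=O\bigl(t^{1-m}\e^{-t\re\lambda}\bigr)\qquad(t\to+\infty).
\end{equation}
\end{prop}

\begin{proof}
Write the minimal polynomial as $(z-\lambda)^mq(z)$, and put
\[
N=A-\lambda I,\qquad Q=q(A),\qquad B=N^{m-1}Q.
\]
These matrices commute with $A$ and with each other. We have $N^mQ=0$, so $BA=\lambda B$. By minimality $B$ has a nonzero column, so $W_\lambda=\{x\in\R^n: Bx=0\}$ is a proper subspace of $\R^n$.

Let $r(0)\notin W_\lambda$. From $\dot r(t)=\e^{\lambda t}\e^{tN}Ar(0)$ we get
\[
Q\dot r(t)=\e^{\lambda t}\sum_{j=0}^{m-1}\frac{t^j}{j!}\,N^jQAr(0).
\]
The sum is a polynomial in $t$ with leading coefficient $\lambda Br(0)/(m-1)!\neq0$. Thus there is a $c>0$ such that
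\[
\|Q\|\,\|\dot r(t)\|\geqslant\|Q\dot r(t)\|\geqslant c\,t^{m-1}\e^{t\re\lambda}
\]
for all large $t$. Now apply Proposition \ref{prop speed}.
\end{proof}

\subsection{Proof of Theorem \ref{thm general}}

Let $W$ be the union of the subspaces $W_\lambda$ over the nonzero eigenvalues $\lambda$ of $A$. For $r(0)\notin W$, the estimate \eqref{decay} holds for every such $\lambda$.

(1) If $\kappa_i(t)\not\to0$, then $t^{1-m}\e^{-t\re\lambda}\not\to0$. So each nonzero eigenvalue has $\re\lambda<0$, or has $\re\lambda=0$ and $m=1$. The eigenvalue $0$, if present, has index $1$ by hypothesis. Proposition \ref{prop test} gives stability.

(2) If $\limsup\kappa_i(t)=+\infty$, then $t^{1-m}\e^{-t\re\lambda}$ is unbounded on $[1,+\infty)$. So each nonzero eigenvalue has $\re\lambda<0$. An invertible $A$ has no other eigenvalues, and Proposition \ref{prop test} gives asymptotic stability. \qed

\subsection{Proof of Theorems \ref{thm diagonal} and \ref{thm torsion}}

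Theorem \ref{thm general} applies to invertible matrices and to diagonalizable matrices. Since $W$ has measure zero, every set of positive measure contains a point outside $W$. This proves Theorem \ref{thm diagonal} (1) and, with $i=2$, both parts of Theorem \ref{thm torsion}. In Theorem \ref{thm diagonal} (2), the eigenvalues are real and nonzero, and we have just seen that they satisfy $\re\lambda\leqslant0$. Hence they are negative, and Proposition \ref{prop test} applies. \qed

\subsection{Remark}\label{subsec remark}

The hypothesis on the eigenvalue $0$ cannot be dropped from Theorem \ref{thm general}. The following is an undamped version of the first example in \cite[Subsection 4.6]{Wang3}. Let
\[
A=\begin{pmatrix}0&1&0&0\\0&0&0&0\\0&0&0&1\\0&0&-1&0\end{pmatrix}.
\]
The zero solution is unstable, because $r_1(t)=r_1(0)+tr_2(0)$. The quantities $a=|r_2|$ and $\rho=(r_3^2+r_4^2)^{1/2}$ are constant along trajectories. When $a\rho\neq0$, the trajectory is a circular helix with $h_1=(a^2+\rho^2)^{1/2}$, $h_2=\rho$ and $h_3=a\rho/h_1$. Therefore
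\[
\kappa_1(t)\equiv\frac{\rho}{a^2+\rho^2}>0,\qquad
\tau(t)\equiv\frac{a}{a^2+\rho^2}>0
\]
for almost every initial value.

Consequently, the first-curvature criterion \cite[Theorem 1.1 (1)]{Wang2}, which is stated in the arXiv version for all real matrices, also needs an additional hypothesis. The one in Theorem \ref{thm general} suffices.

\section{Examples}\label{sec examples}

The first example illustrates Theorem \ref{thm diagonal}, and the second Theorems \ref{thm torsion} and \ref{thm general}.

\subsection{Example 1}

Let $A=\diag\{-1,-2,-3\}$ and $r(0)=(x_1,x_2,x_3)^{\mathrm T}$ with $x_1x_2x_3\neq0$. In the parameter $s=\e^{-t}$, the trajectory is the twisted cubic $(x_1s,x_2s^2,x_3s^3)^{\mathrm T}$. At $s=0$ this curve has $h_k=k!\,|x_k|$ for $k=1,2,3$. Torsion does not depend on the parametrization, so
\[
\lim_{t\to+\infty}\tau(t)=\frac{3|x_3|}{|x_1x_2|}>0.
\]
Theorem \ref{thm diagonal} (2) therefore detects asymptotic stability from a finite limit.

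\subsection{Example 2}

Two independent harmonic oscillators with frequencies $1$ and $2$ are described by
\[
A=\diag\{J,2J\},\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]
The four eigenvalues are distinct and nonzero. If neither oscillator has zero initial state, then $r(0)$ has a nonzero component in each eigenspace, so $Ar(0),\dots,A^4r(0)$ are linearly independent. Since $\e^{tA}$ is orthogonal, \eqref{derivatives} shows that $V_1,\dots,V_4$ are positive constants. Hence so are $\kappa_1$, $\kappa_2$ and $\kappa_3$, and each of them detects stability by Theorem \ref{thm general} (1).

The zero solution is not asymptotically stable, as $\|r(t)\|$ is constant. So the condition on $\kappa_i$ in Theorem \ref{thm general} (2) cannot be weakened to $\kappa_i(t)\not\to0$.

\section{Conclusion and Future Work}\label{sec conclusion}

The curvatures of a nonconstant trajectory of \eqref{system} are at most $\|A\|$ divided by its speed. For invertible $A$, the speed of almost every trajectory tends to infinity if the zero solution is unstable, and stays away from zero if the zero solution is not asymptotically stable. These two facts give the torsion criterion of \cite{Wang3} and its analogue for every $\kappa_i$.

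Theorem \ref{thm general} does not cover matrices for which $0$ is an eigenvalue of index at least $2$. In view of Subsection \ref{subsec remark}, a natural next step is to determine, for each $i$, which of these matrices have $\kappa_i(t)\not\to0$ for almost every initial value.

\end{document}
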